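# VARIABLE SELECTION BY RELATIVE PREDICTION ERROR IN GAUSSIAN FUNCTION-ON-FUNCTION REGRESSION: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relative prediction error (RPE) of a function-on-function regression divides the squared error of each predicted curve by the squared norm of the observed curve. We ask whether adding a relevant predictor always lowers it. For Gaussian models whose response has at least three principal components, we give a necessary and sufficient condition on the response covariance: a weighted share of the first component must not exceed one quarter. Under this condition, the RPE orders all nested models correctly. Otherwise, there are models with that response covariance in which every relevant predictor raises the RPE, and a test sample selects the empty model with probability tending to one. The condition holds if the first component explains at most 25% of the variance, and fails if it explains at least a fraction $v_*\approx0.539$. Both thresholds are sharp. Adding the leading eigenvalue to the denominator restores the ordering in all these models, whereas no positive power of the norm does. For Gaussian errors and arbitrary predictors, the same condition, applied to the error, decides whether the true model always beats the empty one.

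**Key words and phrases:** Functional data analysis, functional principal component analysis, model comparison, relative error, variable selection.

## 1. Introduction

Function-on-function regression relates a response curve to one or more predictor curves. Estimators based on functional principal component analysis (FPCA) have been studied by Yao, Müller and Wang (2005), Crambes and Mas (2013), and Imaizumi and Kato (2018), among others. When several predictors are available, one must also decide which to keep. Lian (2013) treated this problem for scalar responses, and Cai, Xue and Cao (2022) proposed an FPCA-based group SCAD procedure for functional responses.

Cai, Xue and Cao (2022) judge their fits by the relative prediction error (RPE), the test-sample average of $\|Y-\hat Y\|^2/\|Y\|^2$. In their ocean data analysis, they compare three sets of predictors and read the lowest RPE as support for the selected set. Similar curve-by-curve normalizations are standard in operator learning (Kovachki et al. (2023)). Such a comparison presumes that a relevant predictor lowers the RPE. Yet the zero predictor has an RPE of exactly one, and Table 1 of Cai, Xue and Cao (2022) reports 1.07 for a fitted regression. This suggests a question: for which responses does the RPE put nested regressions in the right order?

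It is known that relative errors are not minimized by the conditional mean (Park and Stefanski (1998); Gneiting (2011)), and that weighting a score by the outcome can favor wrong forecasts (Lerch et al. (2017)). Those results compare the conditional mean with distorted forecasts. They do not settle variable selection, where every candidate is a correct conditional mean given its own predictors. Holzmann and Eulert (2014) and Patton (2020) show that more information improves the score of correct forecasts. However, they require a loss that is consistent for the target, which the RPE is not. To our knowledge, the question has not been studied for the RPE.

We make four contributions. First, for Gaussian models, we show that the answer is decided exactly by one number computed from the eigenvalues of the response. Second, we find the two sharp thresholds that this implies for the percentage of variance explained by the first component. Third, we find the smallest offset in the denominator that repairs the criterion for all Gaussian responses, and show that changing the power of the norm cannot do so. Finally, we give partial extensions to non-Gaussian predictors, and transfer the Gaussian results to FPCA fits evaluated on a test sample.

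Several of our tools are classical. The integral representation of ratios of quadratic forms is as in Magnus (1986), and the crossing argument in Lemma 2 is that of Karlin and Novikoff (1963). The constant one quarter has a precedent in Stein estimation: $\|y\|^{-2}$ is superharmonic exactly in dimensions four and higher (see Brandwein and Strawderman (1991)), which yields the isotropic case of Theorem 4(a). The ratio of the trace to the largest eigenvalue serves as an effective dimension in Bock (1975).

Section 2 introduces the model and the criterion. Section 3 states the results, Section 4 gives computations and examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and Criterion

### 2.1. Function-on-function linear model

Consider the model

$$
Y(t)=\sum_{j=1}^p\int_{\mathcal S}\beta_j(t,s)X_j(s)\,ds+\epsilon(t),\qquad t\in\mathcal T. \tag{2.1}
$$

The curves are centered and have finite second moments in $L_2$. The $\beta_j$ are square-integrable, $\epsilon$ is independent of $X=(X_1,\ldots,X_p)$, and $p$ is fixed. Predictor $j$ is *relevant* if its term in (2.1) is not almost surely zero.

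Let $C$ be the covariance operator of $Y$, with eigenvalues $w_1\ge w_2\ge\cdots$, eigenfunctions $\phi_k$, and scores $\eta_k=\langle Y,\phi_k\rangle$. The fraction of variance explained by the first component is $v=w_1/\operatorname{tr}C$. For $A\subset\{1,\ldots,p\}$, let

$$
\mu_A=\mathbb E(Y\mid X_j,\ j\in A),
$$

and let $\Delta_A$ be the covariance operator of $Y-\mu_A$. Thus $\mu_\emptyset=0$ and $\Delta_\emptyset=C$. If $A\subset A'$, then $\Delta_A-\Delta_{A'}$ is the covariance of $\mu_{A'}-\mu_A$, and its trace is the gain in mean squared error.

### 2.2. Relative prediction error

For an offset $c\ge0$, put $\omega_c=(\|Y\|^2+c)^{-1}$ and

$$
R_c(A)=\mathbb E\{\omega_c\|Y-\mu_A\|^2\}.
$$

The population RPE is $R_0$, and $R_0(\emptyset)=1$. Define

$$
\kappa_c=\mathbb E\,\omega_c,\qquad \theta_c=\frac{\mathbb E(\omega_c^2\eta_1^2)}{\mathbb E\,\omega_c}. \tag{2.2}
$$

The number $\theta_0$ is the share $\eta_1^2/\|Y\|^2$ of the first component in a curve, averaged with the weights $\|Y\|^{-2}$ that the RPE itself uses. For Gaussian $Y$, both $\kappa_c$ and $\theta_c$ depend only on $c$ and the eigenvalues of $C$.

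## 3. Main Results

Except in Section 3.3, we assume the following condition.

**(A1)** $X$ and $\epsilon$ are jointly Gaussian, and $C$ has rank at least three.

The rank requirement is exactly what makes $\kappa_0$ finite.

### 3.1. The threshold

**Theorem 1.** *Fix $c\ge0$ and a covariance operator $C$ of rank at least three.*

*(a) Suppose $\theta_c\le1/4$. In every model satisfying (A1) with response covariance $C$, and for all $A\subset A'$,*

$$
R_c(A)-R_c(A')\ \ge\ \kappa_c\left\{(1-4\theta_c)\operatorname{tr}D+\frac{2\theta_c}{w_1}\operatorname{tr}D^2\right\},\qquad D=\Delta_A-\Delta_{A'}. \tag{3.1}
$$

*In particular, $R_c(A')<R_c(A)$ unless $\mu_{A'}=\mu_A$. Equality holds in (3.1) if $A=\emptyset$ and $D$ is a multiple of $\phi_1\otimes\phi_1$.*

*(b) Suppose $\theta_c>1/4$. For every $p$, there is a model satisfying (A1), with response covariance $C$ and $p$ independent relevant predictors, in which $R_c(A)<R_c(A')$ whenever $A\subsetneq A'$.*

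In case (b), the ordering is completely reversed: the empty model is the best of the $2^p$ candidates, and the true model is the worst. The model is simple. Take independent Gaussian predictors with eigenvalues $l^{-\alpha}$, $\alpha>1$, and first eigenfunction $\psi_1$, and set

$$
\beta_j(t,s)=\sqrt{r_jw_1}\,\phi_1(t)\psi_1(s),\qquad \operatorname{cov}(\epsilon)=C-\Big(\sum_jr_j\Big)w_1\,\phi_1\otimes\phi_1, \tag{3.2}
$$

where $r_j>0$ and $\sum_jr_j<1$. With $r_A=\sum_{j\in A}r_j$, we will show that

$$
R_c(A)-R_c(\emptyset)=\kappa_cw_1r_A\{2\theta_c(2-r_A)-1\}. \tag{3.3}
$$

If $C$ satisfies the eigenvalue condition (C2) of Cai, Xue and Cao (2022), then (3.2) satisfies all their conditions on the model.

**Remark 1.** The substance of Theorem 1 is part (a). The criterion is quadratic in $\Delta_A$, the residual covariances need not commute with $C$, and squaring does not preserve the order of operators. It is therefore not evident that the first eigendirection is the least favorable one. This follows from a unimodality property of the weight $\omega_c$, proved in Lemma 2.

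We next relate $\theta_0$ to $v$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define

$$
H(b)=\frac12\left\{1+b-\frac{\sqrt b\,\varphi(\sqrt b)}{1-\Phi(\sqrt b)}\right\},\qquad b\ge0.
$$

By Lemma 3, $H$ decreases strictly from $1/2$ to $0$. Let $b_*$ solve $H(b_*)=1/4$, and put $v_*=1/(1+b_*)$. Numerically, $b_*\approx0.856$ and $v_*\approx0.539$.

**Theorem 2.** *Under (A1),*

$$
H(1/v-1)<\theta_0\le v.
$$

*Hence $\theta_0\le1/4$ if $v\le1/4$, and $\theta_0>1/4$ if $v\ge v_*$. For every $v\in(1/4,v_*)$, there are covariances with that value of $v$ on both sides of the threshold.*

The failure is not confined to weak predictors. Take $p=1$ in (3.2), so that the predictor explains a fraction $r_1v$ of the response variance. By (3.3) and Theorem 2, the true model has a larger RPE than the zero predictor whenever

$$
0<r_1v<v\left\{2-\frac1{2H(1/v-1)}\right\}. \tag{3.4}
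$$

The right-hand side tends to one as $v\to1$.

### 3.2. Other denominators

There are two natural ways to soften the weight $\|Y\|^{-2}$: add an offset, or lower the power. Only the first always works.

**Theorem 3.**

*(a) Under (A1), $c\ge b_*w_1$ implies $\theta_c<1/4$. Conversely, if $0\le c<b_*w_1$, some covariance with leading eigenvalue $w_1$ has $\theta_c>1/4$.*

*(b) For every $q>0$, there is a model satisfying (A1), with a finite-rank response and two independent relevant predictors, in which*

$$
\mathbb E\frac{\|Y-\mu_{\{1\}}\|^2}{\|Y\|^q}<\mathbb E\frac{\|Y-\mu_{\{1,2\}}\|^2}{\|Y\|^q}<\infty .
$$

### 3.3. Non-Gaussian predictors

Here only the error is Gaussian. Let $\Gamma$ be its covariance, and let $\theta^\epsilon$ be the value of $\theta_0$ in (2.2) with $Y$ replaced by $\epsilon$. Write $\mu=\mathbb E(Y\mid X)$ and $R_0(\mathrm{true})=R_0(\{1,\ldots,p\})$.

**Theorem 4.** *Let $\epsilon$ be Gaussian, with $\Gamma$ of rank at least three.*

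*(a) If $\theta^\epsilon\le1/4$, then $R_0(\mathrm{true})<1$ for every law of $X$ with $\mu\not\equiv0$. If $\theta^\epsilon>1/4$, some model with this error has $R_0(\mathrm{true})>1$.*

*(b) Suppose $\|\Gamma\|\le\operatorname{tr}\Gamma/10$. If $\mu-\mu_A$ is symmetric about zero conditionally on $(X_j)_{j\in A}$, then $R_0(\mathrm{true})<R_0(A)$ unless $\mu_A=\mu$.*

*(c) For every such $\Gamma$, there is a model with two independent, skewed, relevant predictors in which $R_0(\{1\})<R_0(\mathrm{true})$.*

The symmetry in (b) holds for all $A$ when the predictors are independent and symmetrically distributed. Part (c) shows that it cannot simply be dropped. We do not claim that the constant $1/10$ is sharp.

### 3.4. Selection from a test sample

For each $A$, regress the first $k_n$ empirical scores of $Y$ on the first $m_n$ empirical scores of each $X_j$, $j\in A$, by least squares. The training sample has size $n$. This is the unpenalized form of the estimator of Cai, Xue and Cao (2022). Denote the fitted operator by $\hat B_A$, with $\hat B_\emptyset=0$. Given an independent test sample of size $n'$, let $\hat A_c$ minimize

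$$
\hat R_c(A)=\frac1{n'}\sum_{i=1}^{n'}\frac{\|Y_i^*-\hat B_AX_{iA}^*\|^2}{\|Y_i^*\|^2+c}.
$$

Let $\Sigma$ be the covariance operator of $X$, and $\Sigma_0$ its block-diagonal part. We need two further conditions.

**(A2)** The covariance of each $X_j$ is injective, with eigenvalues $\rho_{jl}\asymp l^{-\alpha}$ for some $\alpha>1$. Moreover, $\Sigma\ge K\Sigma_0$ for some $K>0$.

**(A3)** $k_n$, $m_n$, and $n'$ tend to infinity with $n$, and $m_n^{2\alpha}/n\to0$.

Apart from the growth of $n'$, these follow from the setup and conditions (C2), (C4), and (C6) of Cai, Xue and Cao (2022).

**Theorem 5.** *Under (A1)–(A3), the following hold with probability tending to one.*

*(a) If $\theta_0\le1/4$, then $\hat A_0$ contains every relevant predictor.*

*(b) If $\theta_0>1/4$, then $\hat A_0=\emptyset$ in the model constructed for Theorem 1(b) with $c=0$.*

*(c) Whatever the value of $\theta_0$, if $c$ is the leading empirical eigenvalue $\hat w_1$ of the training responses, then $\hat A_c$ contains every relevant predictor.*

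Theorem 5 concerns the loss of relevant predictors. It makes no claim about the exclusion of irrelevant ones.

## 4. Computation and Examples

### 4.1. Computing the threshold

By Lemma 1,

$$
\theta_c=\frac{\displaystyle\int_0^\infty\frac{sw_1}{1+sw_1}\,G(s)\,ds}{\displaystyle2\int_0^\infty G(s)\,ds},\qquad G(s)=e^{-cs/2}\prod_k(1+sw_k)^{-1/2}. \tag{4.1}
$$

At any eigenvalue sequence with at least three positive terms, this expression is continuous in the $\ell_1$ norm. Indeed, $G$ converges pointwise and is locally dominated by a multiple of $(1+s)^{-3/2}$. The empirical covariance converges in trace norm, so substituting the empirical eigenvalues into (4.1) estimates $\theta_c$ consistently. The check therefore uses only the FPCA of the response.

### 4.2. Examples

If $C$ has $d\ge3$ equal nonzero eigenvalues, then $\theta_0=1/d$ by symmetry. The RPE then orders all nested Gaussian models correctly exactly when $d\ge4$.

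Familiar functional responses fall on the other side. The Brownian bridge has $v=6/\pi^2\approx0.61$, and Brownian motion has $v=8/\pi^2\approx0.81$. Both exceed $v_*$. Table 1 evaluates the bounds for several values of $v$.

**Table 1.** The lower bound on $\theta_0$ and the right-hand side of (3.4), rounded down.

| $v$ | $H(1/v-1)$ | Explained variance below which model (3.2) loses to the zero predictor |
|---|---|---|
| 0.70 | 0.303 | 24% |
| $8/\pi^2$ | 0.343 | 44% |
| 0.90 | 0.385 | 63% |
| 0.99 | 0.461 | 90% |

For instance, take any Gaussian response satisfying (A1) whose first component explains 90% of its variance. There is a predictor that explains 60% of the variance and that the RPE rates as worse than no predictor at all.

## 5. Conclusion

For Gaussian models with a response of rank at least three, the RPE orders all nested predictor sets correctly if and only if $\theta_0\le1/4$. This condition fails once the first component explains 53.9% of the variance. Adding $w_1$ to the denominator removes the problem while still downweighting large curves. Dividing the total squared error by the total squared norm also removes it, but gives up that weighting.

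The negative results say that a misranked model exists for a given response covariance, not that every model is misranked. In particular, they do not show that the ocean data conclusion of Cai, Xue and Cao (2022) is wrong, and we have not reanalyzed their data or simulations. The best constant in Theorem 4(b) remains open, as does the case of non-Gaussian errors.

## Appendix

### A. Preliminary lemmas

Rescaling $Y$ by $w_1^{-1/2}$ and $c$ by $w_1^{-1}$ leaves $R_c$ and $\theta_c$ unchanged, so we take $w_1=1$. Under (A1), we work in the closed span of the $\phi_k$ with $w_k>0$, which contains $Y$ and every $\mu_A$.

Let $S$ be a random variable with density proportional to $G$ in (4.1), and define

$$
U=\frac S{1+S},\qquad N(w)=\mathbb E\frac S{1+Sw},\qquad \mathbf N=\sum_kN(w_k)\,\phi_k\otimes\phi_k .
$$

The operator $\mathbf N$ is bounded. This is clear if $C$ has finite rank, and otherwise $N(w)\le\mathbb ES<\infty$.

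We repeatedly use the *likelihood-ratio comparison*. If the ratio of two densities on $(0,\infty)$ is nonincreasing, then an increasing function has no larger mean under the first than under the second. The inequality is strict if the ratio and the function are both strictly monotone.

**Lemma 1.** *Under (A1), $\kappa_c=\frac12\int G$ and $\mathbb E(\omega_c^2\eta_k^2)=\kappa_cw_kN(w_k)/2$. In particular, $2\theta_c=N(1)=\mathbb EU$. If $W$ is a centered Hilbert-valued variable, jointly Gaussian with $Y$, then*

$$
\mathbb E(\omega_c\|W\|^2)=\kappa_c\Big\{\mathbb E\|W\|^2-\sum_kN(w_k)\|\mathbb E(\eta_kW)\|^2\Big\}\le\kappa_c\,\mathbb E\|W\|^2. \tag{A.1}
$$

*For $A\subset A'$, with $D=\Delta_A-\Delta_{A'}$ and $\bar\Delta=(\Delta_A+\Delta_{A'})/2$,*

$$
R_c(A)-R_c(A')=\kappa_c\operatorname{tr}\{D(I-\mathbf N\bar\Delta-\bar\Delta\mathbf N)\}. \tag{A.2}
$$

**Proof of Lemma 1.** Put $E_s=\exp\{-s(\|Y\|^2+c)/2\}$. Then $\omega_c=\frac12\int E_s\,ds$ and $\omega_c^2=\frac14\int sE_s\,ds$. Independence of the scores gives

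$$
\mathbb EE_s=G(s),\qquad \mathbb E(\eta_k\eta_lE_s)=\mathbf 1_{\{k=l\}}\frac{w_k}{1+sw_k}G(s).
$$

Integration over $s$ proves the first two identities.

Next write $W=\sum_kw_k^{-1}\eta_k\,\mathbb E(\eta_kW)+W'$, where $W'$ is centered and independent of $Y$. Then

$$
\mathbb E(\|W\|^2E_s)=G(s)\Big\{\mathbb E\|W\|^2-\sum_k\frac s{1+sw_k}\|\mathbb E(\eta_kW)\|^2\Big\},
$$

which integrates to (A.1).

For $W=Y-\mu_A$, we have $\mathbb E(\eta_kW)=\Delta_A\phi_k$. Hence $R_c(A)=\kappa_c\{\operatorname{tr}\Delta_A-\operatorname{tr}(\mathbf N\Delta_A^2)\}$. Since $\Delta_A^2-\Delta_{A'}^2=D\bar\Delta+\bar\Delta D$, (A.2) follows. ∎

**Lemma 2.** *Under (A1), put $\chi=2\theta_c$ and suppose $\chi\le1/2$. For $0<w\le1$,*

$$
N(w)\ge\chi\qquad\text{and}\qquad\sqrt w\,\{N(w)+\chi\}\le2\chi .
$$

**Proof of Lemma 2.** The first inequality holds because $N$ is decreasing and $N(1)=\chi$.

The density $f$ of $U$ at $x=s/(1+s)$ is proportional to $(1+s)^2G(s)$. We have

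$$
(1+s)\frac d{ds}\log\{(1+s)^2G(s)\}=2-\frac{c(1+s)}2-\frac12\sum_k\frac{w_k(1+s)}{1+sw_k}.
$$

The right-hand side is nonincreasing in $s$, because $w_k\le1$. Thus $f$ is unimodal, and $\{f>2\chi\}$ is an interval.

Let $h(x)=x/\{1-(1-w)x\}$. This function is convex on $[0,1]$, with $h(0)=0$ and $N(w)=\mathbb Eh(U)$. We claim that

$$
N(w)\le2\chi\int_0^1h(x)\,dx. \tag{A.3}
$$

If $\{f>2\chi\}$ is empty, then $\int f=1\ge2\chi$ forces $f\equiv1=2\chi$, and (A.3) is an equality. Otherwise, let $\ell$ be the affine function that agrees with $h$ at the endpoints of that interval. By convexity, $(h-\ell)(f-2\chi)\le0$ on $(0,1)$, and $\ell(0)\le h(0)=0$. Moreover, $\int_0^1x\{f(x)-2\chi\}\,dx=\chi-\chi=0$. Therefore

$$
\int_0^1h\,(f-2\chi)\le\int_0^1\ell\,(f-2\chi)=\ell(0)(1-2\chi)\le0,
$$

which proves (A.3).

For $w<1$, put $r=\sqrt w$. The inequality $\log(1/w)\le(1-w)/r$ gives

$$
\int_0^1h(x)\,dx=\frac{\log(1/w)-(1-w)}{(1-w)^2}\le\frac1{r(1+r)}.
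$$

The same bound holds at $w=1$. Hence

$$
r\{N(w)+\chi\}\le2\chi\Big(\frac1{1+r}+\frac r2\Big)=2\chi\Big\{1-\frac{r(1-r)}{2(1+r)}\Big\}\le2\chi .\qquad∎
$$

**Lemma 3.** *For $b>0$, $2H(b)$ is the mean of $s/(1+s)$ under the density proportional to $G_b(s)=(1+s)^{-1/2}e^{-bs/2}$. The function $H$ decreases strictly from $1/2$ to $0$. Under (A1),*

$$
H(\operatorname{tr}C-1+c)<\theta_c<H(c).
$$

**Proof of Lemma 3.** The substitution $z^2=b(1+s)$ gives

$$
I_b:=\int G_b=\frac{2\{1-\Phi(\sqrt b)\}}{\sqrt b\,\varphi(\sqrt b)}.
$$

Integration by parts gives $\int G_b/(1+s)=2-bI_b$. The mean of $s/(1+s)$ is therefore $1+b-2/I_b=2H(b)$. Strict monotonicity follows from the likelihood-ratio comparison. Clearly $H(0)=1/2$, and the density concentrates at zero as $b\to\infty$.

Let $b=\operatorname{tr}C-1=\sum_{k\ge2}w_k$. For $s>0$,

$$
0<\sum_{k\ge2}\frac{w_k}{1+sw_k}<b.
$$

So $G/G_{b+c}$ is strictly increasing and $G/G_c$ is strictly decreasing. The comparison gives both bounds. For $c=0$, the upper bound is simply $\mathbb EU<1$. ∎

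**Lemma 4.** *Under (A1)–(A3), let $(X,Y)$ be independent of the training sample. For every $A$,*

$$
\mathbb E\big(\|\hat B_AX_A-\mu_A\|^2\mid\text{training sample}\big)\to0\quad\text{in probability}.
$$

**Proof of Lemma 4.** Let $A\ne\emptyset$, and restrict $\Sigma$ and $\Sigma_0$ to the predictors in $A$. Write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the root mean square over a new observation and over the training sample.

Let $\hat\Pi$ project onto the first $m_n$ empirical eigenfunctions of each predictor, and $\hat P$ onto the first $k_n$ of the response. Then $\hat B_A=\hat P\tilde B$, where $\tilde B=\tilde B\hat\Pi$ is the least-squares fit of the whole curve $Y$ on the predictor scores.

The empirical covariances have errors $O_p(n^{-1/2})=o_p(m_n^{-\alpha})$. On the range of $\hat\Pi$, we have $\hat\Sigma_0\ge\min_j\hat\rho_{jm_n}$. By (A2), $\Sigma$ is then bounded below there by a multiple of $m_n^{-\alpha}$. Hence $\Sigma\le2\hat\Sigma$ on that range, with probability tending to one.

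Fix $\delta>0$. By Gaussianity and martingale convergence, there is an operator $T$, depending on finitely many population scores, with $\|\mu_A-TX_A\|_P\le\delta$. If $\Sigma_0\psi=\rho\psi$ and $\|\psi\|=1$, then

$$
\rho\|(I-\hat\Pi)\psi\|\le\max_j\hat\rho_{j,m_n+1}+\|\hat\Sigma_0-\Sigma_0\|=o_p(1).
$$

Thus $T\hat\Pi\to T$ in Hilbert–Schmidt norm, in probability.

The residual $Y-\mu_A$ is independent of $X_A$. Its projection onto the scores therefore has expected squared empirical norm at most $pm_n\operatorname{tr}C/n\to0$. It follows that

$$
\|(\tilde B-T\hat\Pi)X_A\|_n\le\|\mu_A-T\hat\Pi X_A\|_n+o_p(1)\le\delta+o_p(1).
$$

The comparison $\Sigma\le2\hat\Sigma$ now gives $\|\tilde BX_A-\mu_A\|_P\le3\delta+o_p(1)$.

Finally, $\|(I-\hat P)\mu_A\|_P^2\le\operatorname{tr}C-\operatorname{tr}(\hat PC)$. This is $o_p(1)$, because $\operatorname{tr}(\hat PC)\ge\sum_{k\le L}w_k-2L\|\hat C-C\|$ for each fixed $L\le k_n$. Since $\delta$ is arbitrary, the lemma follows. ∎

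### B. Proofs of the theorems

**Proof of Theorem 1.** For (a), put $\chi=2\theta_c$ and $\mathbf L=\mathbf N+\chi I$. Lemma 2 gives $\mathbf L\ge2\chi I$ and $\mathbf LC\mathbf L\le4\chi^2I$. Also, $0\le\bar\Delta=\Delta_A-D/2\le C-D/2$. Therefore

$$
\begin{aligned}
2\chi(\mathbf N\bar\Delta+\bar\Delta\mathbf N)&=\mathbf L\bar\Delta\mathbf L-(\mathbf N-\chi I)\bar\Delta(\mathbf N-\chi I)\\
&\le\mathbf L(C-D/2)\mathbf L\ \le\ 4\chi^2I-\tfrac12\mathbf LD\mathbf L .
\end{aligned}
$$

Since $D\ge0$, (A.2) yields

$$
\frac{R_c(A)-R_c(A')}{\kappa_c}\ge(1-2\chi)\operatorname{tr}D+\frac{\operatorname{tr}(D\mathbf LD\mathbf L)}{4\chi}.
$$

In the basis $\{\phi_k\}$, $\mathbf L$ is diagonal, and

$$
\operatorname{tr}(D\mathbf LD\mathbf L)=\sum_{k,l}L_{kk}L_{ll}D_{kl}^2\ge4\chi^2\operatorname{tr}D^2.
$$

This proves (3.1).

Now let $A=\emptyset$ and $D=r\,\phi_1\otimes\phi_1$, with no restriction on $\theta_c$. Then $\bar\Delta\phi_1=(1-r/2)\phi_1$, so (A.2) equals $\kappa_cr\{1-\chi(2-r)\}$. This gives the equality case and also (3.3).

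For (b), the right-hand side of (3.3) is strictly increasing in $r_A$ on $[0,\,1-1/(4\theta_c)]$. Take $r_j=\{1-1/(4\theta_c)\}/p$ in (3.2). ∎

**Proof of Theorem 2.** The lower bound is Lemma 3 with $c=0$. Since $\sum_k\omega_0^2\eta_k^2=\omega_0$, Lemma 1 gives

$$
\sum_kw_kN(w_k)=2. \tag{B.1}
$$

As $N(w_k)\ge N(1)=2\theta_0$, we obtain $\theta_0\le1/\operatorname{tr}C=v$.

Fix $v\in(1/4,v_*)$ and put $b=1/v-1\in(b_*,3)$. First take the eigenvalues $(1,b/3,b/3,b/3)$. The function $wN(w)$ is strictly increasing, so (B.1) gives $2<4N(1)$. That is, $\theta_0>1/4$.

Next take the eigenvalue $1$ followed by $J$ copies of $b/J$, with $J\ge3$. As $J\to\infty$, $G$ decreases pointwise to $G_b$. By dominated convergence, $\theta_0\to H(b)<1/4$. ∎

**Proof of Theorem 3.** If $c\ge b_*$, Lemma 3 gives $\theta_c<H(c)\le1/4$. If $c<b_*$, choose $C$ with $\operatorname{tr}C-1+c<b_*$; Lemma 3 then gives $\theta_c>1/4$. This proves (a).

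For (b), $\|Y\|^{-q}$ is a constant multiple of $\int s^{q/2-1}e^{-s\|Y\|^2/2}ds$. The proof of (A.2) therefore applies to this weight, with $\kappa_c$ replaced by $\mathbb E\|Y\|^{-q}$ and

$$
G(s)=s^{q/2-1}\prod_k(1+sw_k)^{-1/2}.
$$

Fix an integer $J>\max(q,1)$. Let $C$ have eigenvalue $1$, followed by $J$ copies of $w<1$. Restricting the integral to $[1/w,2/w]$ gives

$$
\int\frac{sG(s)}{1+sw}\,ds\ge K_1w^{-(q+1)/2}.
$$

With $a=\min(q,1)/2$, the bound $(1+s)^{-1/2}\le s^{-a/2}$ gives $\int G\le K_2w^{-(q-a)/2}$. The positive constants $K_1$ and $K_2$ do not depend on $w$. Hence $\sqrt w\,N(w)\ge(K_1/K_2)w^{-a/2}$, and we may fix $w$ with $\sqrt w\,N(w)>4$.

Put

$$
e=\phi_1+\sqrt w\,\phi_2,\quad u=\frac{\phi_1+\phi_2}{\sqrt2},\quad \bar\Delta=\frac{C+e\otimes e}4,\quad D=\frac w4\,u\otimes u .
$$

Then $C/4\le\bar\Delta\le3C/4$ and $D\le C/4$. Let the two predictor terms and the error be independent Gaussian elements with covariances $C-\bar\Delta-D/2$, $D$, and $\bar\Delta-D/2$, respectively. These operators are nonzero, positive semidefinite, and of finite rank, so they are realized by a model (2.1).

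We have $\Delta_{\{1\}}=\bar\Delta+D/2$ and $\Delta_{\{1,2\}}=\bar\Delta-D/2$. All entries of $\bar\Delta$ in the basis $\{\phi_k\}$ are nonnegative, and its $(2,1)$ entry is $\sqrt w/4$. Thus

$$
\langle u,(\mathbf N\bar\Delta+\bar\Delta\mathbf N)u\rangle\ge\sqrt w\,N(w)/4>1,
$$

and the right-hand side of (A.2) is negative. ∎

**Proof of Theorem 4.** Rescale so that $\|\Gamma\|=1$. Let $\sigma_k$ be the eigenvalues of $\Gamma$, including zeros. Let $y_k$ be the coordinates of $y$ in a corresponding orthonormal basis, whose first element is $\zeta$. Put

$$
g(s)=\prod_k(1+s\sigma_k)^{-1/2},\qquad e_y(s)=\exp\Big(-\frac12\sum_k\frac{sy_k^2}{1+s\sigma_k}\Big).
$$

Completing the square in each coordinate gives

$$
\begin{aligned}
F(y)&:=\mathbb E\frac1{\|y+\epsilon\|^2}=\frac12\int g\,e_y\,ds,\\
V(y)&:=\mathbb E\frac\epsilon{\|y+\epsilon\|^2}=-\frac12\int g\,e_y\;s\Gamma(I+s\Gamma)^{-1}y\,ds .
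\end{aligned}
$$

Conditioning on $X$, we obtain

$$
R_0(A)-R_0(\mathrm{true})=\mathbb E\,Q(\mu_A,\mu-\mu_A),\qquad Q(m,\nu)=\|\nu\|^2F(m+\nu)+2\langle\nu,V(m+\nu)\rangle. \tag{B.2}
$$

*Part (a).* Since $\sigma_k\le1$,

$$
Q(0,y)=\frac12\int g\,e_y\sum_ky_k^2\Big(1-\frac{2s\sigma_k}{1+s\sigma_k}\Big)ds\ \ge\ \frac{\|y\|^2}2\int g\,e_y\Big(1-\frac{2s}{1+s}\Big)ds .
$$

For $y\ne0$, $e_y$ is strictly decreasing. By the likelihood-ratio comparison, the mean of $s/(1+s)$ under the density proportional to $ge_y$ is then less than $2\theta^\epsilon$. So $Q(0,y)>0$ if $\theta^\epsilon\le1/4$.

Conversely, take $\mu=tZ\zeta$ with $Z$ standard normal. By dominated convergence,

$$
t^{-2}\{1-R_0(\mathrm{true})\}\to F(0)(1-4\theta^\epsilon)\qquad\text{as }t\to0.
$$

The limit is negative if $\theta^\epsilon>1/4$.

*Part (b).* Here $\operatorname{tr}\Gamma\ge10$, so $\Gamma$ has rank at least ten. Negative moments of $\|y+\epsilon\|$ of order below ten are then bounded uniformly in $y$. Hence $F$ may be differentiated twice under the expectation, and $V=\Gamma\nabla F$.

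Since $\sum_k\sigma_k/(1+s\sigma_k)\ge10/(1+s)$, the function $(1+s)^5ge_y$ is nonincreasing. The mean of $s$ under the density proportional to $(1+s)^{-5}$ is $1/3$. Consequently,

$$
\mathbb E\|y+\epsilon\|^{-4}=\frac14\int s\,g\,e_y\,ds\le\frac{F(y)}6 .
$$

The Cauchy–Schwarz inequality then gives $\|\nabla F\|\le2F/\sqrt6$.

The Hessian of $\|z\|^{-2}$ is $(8\hat z\otimes\hat z-2I)/\|z\|^4$, where $\hat z=z/\|z\|$. For every $u$, we have $2\langle\Gamma u,\hat z\rangle\langle\hat z,u\rangle\ge\langle\Gamma u,u\rangle-\|\Gamma u\|\|u\|$ and $\langle\Gamma u,u\rangle\ge\|\Gamma u\|^2$. Thus

$$
\langle\Gamma u,(8\hat z\otimes\hat z-2I)u\rangle\ge2\|\Gamma u\|^2-4\|\Gamma u\|\|u\|\ge-2\|u\|^2 .
$$

The same lower bound holds with $I$ in place of $\Gamma$. Therefore

$$
\langle\Gamma u,\nabla^2F\,u\rangle\ge-\frac{\|u\|^2}3F,\qquad\langle u,\nabla^2F\,u\rangle\ge-\frac{\|u\|^2}3F. \tag{B.3}
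$$

By symmetry and (B.2), it suffices to prove that $Q(m,\nu)+Q(m,-\nu)>0$ for $\nu\ne0$. Put $u=2\nu$ and $f(t)=F(m-\nu+tu)$. Four times this sum equals

$$
\|u\|^2\{f(0)+f(1)\}+4\langle\Gamma u,\nabla F(m+\nu)-\nabla F(m-\nu)\rangle. \tag{B.4}
$$

If $\|u\|>8/\sqrt6$, the gradient bound shows that (B.4) is positive.

Otherwise, (B.3) gives $f''+\lambda^2f\ge0$ with $\lambda^2=32/9$. Multiply by $\cos\{\lambda(t-1/2)\}-\cos(\lambda/2)$, which is nonnegative on $[0,1]$, and integrate by parts twice. This yields

$$
\int_0^1f\le\frac{\tan(\lambda/2)}\lambda\{f(0)+f(1)\}<\frac34\{f(0)+f(1)\},
$$

because $\tan(\lambda/2)/\lambda=0.730\ldots$. By (B.3), the second term of (B.4) is at least $-\frac43\|u\|^2\int_0^1f$. So (B.4) is again positive.

*Part (c).* Let $f(x)=F(x\zeta)$. The integral formulas show that $\langle\zeta,V(x\zeta)\rangle=f'(x)$ and $f'(1)<0$. They also show that $x^2f(x)$ and $xf'(x)$ are bounded. Choose $t\in(0,1)$ with

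$$
t^2f(1+t)+2tf'(1+t)<0 .
$$

Let $\xi_1$ and $\xi_2$ be independent. Each equals $1$ with probability $1-\delta$, and $-(1-\delta)/\delta$ otherwise. Take $X_j=\xi_j\psi_1$ and $\mu=(\xi_1+t\xi_2)\zeta$. By (B.2),

$$
R_0(\{1\})-R_0(\mathrm{true})=\mathbb E\{t^2\xi_2^2f(\xi_1+t\xi_2)+2t\xi_2f'(\xi_1+t\xi_2)\}.
$$

For small $\delta$, all four outcomes satisfy $|t\xi_2|\le2|\xi_1+t\xi_2|$. The integrand is thus bounded uniformly in $\delta$. As $\delta\to0$, the expectation tends to $t^2f(1+t)+2tf'(1+t)<0$. ∎

**Proof of Theorem 5.** Fix $c\ge0$. Conditionally on the training sample, apply (A.1) to $W=\hat B_AX_A-\mu_A$. Lemma 4 and Markov's inequality show that the test average of $\omega_c\|W\|^2$ is $o_p(1)$. The triangle inequality and the law of large numbers then give $\hat R_c(A)\to R_c(A)$ in probability, for each of the finitely many $A$.

The same holds with $\hat w_1$ in place of $c=w_1$. Indeed, the ratio of the two denominators tends to one in probability, uniformly in $Y$.

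Let $B_j$ be the integral operator with kernel $\beta_j$, and suppose $A$ omits a relevant predictor $j$. By (A2), every bounded operator $T$ satisfies

$$
\mathbb E\|\mu-TX_A\|^2\ge K\,\mathbb E\|B_jX_j\|^2>0.
$$

Since $\mu_A$ is a mean-square limit of such $TX_A$, we have $\mu_A\ne\mu$. If $\theta_c\le1/4$, Theorem 1(a) shows that $R_c(A)$ strictly exceeds the value for the full model. This proves (a). It also proves (c), by Theorem 3(a) and $b_*<1$.

In the model of Theorem 1(b), the empty set is the unique minimizer of $R_0$. This proves (b). ∎
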